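# Elementary Disjunctions Approximate the Split Closures of a Cross-Section of the Positive Semidefinite Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cross-section $\{X\succeq 0: X_{00}=1\}$ of the positive semidefinite cone, which underlies the semidefinite relaxation of integer quadratic programs. Every integer-valued quadratic polynomial defines a split disjunction on this set. We show that the elementary disjunctions defined by linear polynomials approximate all the others within an absolute constant $\gamma$. If a point satisfies the linear inequalities obtained from these disjunctions, then multiplying its covariance matrix by $\gamma^k$ places it in the $k$-th split closure, in every dimension. A factor $O(t^5)$ suffices when $t$ polynomials are required to be integer simultaneously. Hence, for every convex quadratic objective, one round of elementary cuts closes at least a $\gamma^{-k}$ fraction of the gap closed by $k$ rounds of arbitrary split cuts derived from the cross-section. For unconstrained problems in $n$ variables and fixed $k$, the worst-case integrality ratio of the $k$-th closure is $\Theta(n)$. The proofs combine the nuclear norm formula of Yıldız and Kılınç-Karzan with the covering radius bound for stable lattices that follows from the slicing theorem.

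## 1 Introduction

Let $\mathbb S^{n+1}_+$ be the cone of positive semidefinite matrices with rows and columns indexed by $0,\dots,n$. This paper concerns its cross-section

$$\mathbb K:=\left\{\begin{pmatrix}1&m^\top\\ m&mm^\top+C\end{pmatrix}:\ m\in\mathbb R^n,\ C\succeq0\right\}.$$

We denote a point of $\mathbb K$ by $(m,C)$ and call $m$ its *mean* and $C$ its *covariance*. An integer vector $x$ is represented by $(x,0)$. A quadratic polynomial $p(x)=x^\top Rx+a^\top x+b$ extends to the function $p(m,C):=p(m)+\langle R,C\rangle$, which is linear in the matrix above.

We call $p$ *integral* if $p(\mathbb Z^n)\subset\mathbb Z$. In that case all integer vectors satisfy the split disjunction $p\le0\vee p\ge1$. The *split closures* of $\mathbb K$ are $\mathbb K^{(0)}:=\mathbb K$ and

$$\mathbb K^{(k)}:=\bigcap_{p\ \text{integral}}\overline{\operatorname{conv}}\left\{X\in\mathbb K^{(k-1)}:\ p(X)\le0\ \vee\ p(X)\ge1\right\}.$$

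Our aim is to measure how much of the strength of these closures is already present in the simplest disjunctions.

Disjunctive cuts and split closures originate in mixed-integer linear programming [2, 7]. Their conic counterparts were developed for strictly convex bodies and the second-order cone in [8, 12, 16], among other papers. Yıldız and Kılınç-Karzan [20] treated the positive semidefinite cone. Their inequality for a general two-term disjunction involves the nuclear norm of a matrix $X^{1/2}RX^{1/2}$. It reduces to a second-order cone constraint when the disjunction is *elementary*, meaning that $R$ has one positive and one negative eigenvalue. They proposed using elementary disjunctions to relax general ones, and left general cross-sections for later study. This raises the question of how much is lost when only elementary disjunctions are used.

On $\mathbb K$, the disjunctions $a^\top x\le b\vee a^\top x\ge b+1$ with integer data are elementary. They yield the *split inequalities*, which are linear in the matrix variable and define the set

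$$\mathbb E:=\left\{(m,C)\in\mathbb K:\ (a^\top m-b)(a^\top m-b-1)+a^\top Ca\ge0\quad\forall a\in\mathbb Z^n,\ b\in\mathbb Z\right\}. \tag{1}$$

These inequalities were studied by Letchford [15] and by Burer and Letchford [6]. Buchheim and Traversi [5] found them strong in experiments, and Park and Boyd [17] used a subfamily for integer least squares. The closest recent work is that of Wei, Xu, and Yu [19], who study the Chvátal–Gomory closure of this relaxation and its relation to $\mathbb E$.

We have $\mathbb K^{(k)}\subset\mathbb E$ for $k\ge1$. Our main result is a converse which does not depend on the dimension: there is an absolute constant $\gamma$ such that

$$(m,C)\in\mathbb E\quad\Longrightarrow\quad(m,\gamma^kC)\in\mathbb K^{(k)}\qquad\text{for all } n \text{ and } k. \tag{2}$$

The matrices in the disjunctions may have any rank, support, and coefficients. We prove a similar statement, with factor $O(t^5)$, for the convex hull obtained by imposing integrality on $t$ polynomials at once.

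Comparing relaxations by scaling goes back to Goemans [9]. For polyhedra, no bound of this kind holds in general: the split closure can be arbitrarily weaker than the convex hull with respect to two integer variables [4]. We are not aware of an earlier dimension-free comparison of $\mathbb E$ with the full split closure.

Statement (2) leaves the mean unchanged. It therefore compares the bounds of the two relaxations for every convex quadratic objective, even when further constraints are placed on $m$. As in [20], those further constraints are not used in deriving the cuts. For unconstrained problems, such as the closest vector problem, this is no restriction. The constant $\gamma$ depends on the constant in the slicing theorem, and we make no attempt to optimize it.

Section 2 collects notation and known results. Section 3 associates a sublattice with each disjunction, bounds its covering radius by the nuclear norm from [20], and shows how to round a point along this sublattice. Section 4 proves the approximation theorems and determines the integrality ratio. Section 5 lists open questions.

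## 2 Preliminaries

### 2.1 Notation and Terminology

We write $\langle R,C\rangle:=\operatorname{Tr}(RC)$ and let $d(s)$ be the distance from $s\in\mathbb R$ to $\mathbb Z$. For $C\succ0$, put $\langle a,b\rangle_C:=a^\top Cb$ and $\|a\|_C^2:=a^\top Ca$. The Cauchy–Schwarz inequality gives

$$(Cw)(Cw)^\top\preceq\|w\|_C^2\,C. \tag{3}$$

For a lattice $\Lambda$ in a Euclidean space, $\Lambda^*$, $\det\Lambda$, and $\mu(\Lambda)$ denote its dual, determinant, and covering radius, all taken within its linear span. The length of a shortest nonzero vector is $\lambda_1(\Lambda)$. The zero lattice has determinant one.

A sublattice $U\subset\Lambda$ is *primitive* if $U=\Lambda\cap\operatorname{span}U$. The quotient $\Lambda/U$ is then the projection of $\Lambda$ orthogonal to $U$, and its determinant is $\det\Lambda/\det U$. A lattice is *stable* if it has determinant one and no sublattice has smaller determinant.

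For $U\subset\mathbb Z^n$, let $\mu_C(U)$ be the covering radius in the norm $\|\cdot\|_C$. We define the symmetric matrix $C_U$ by

$$a^\top C_Ua=\min_{w\in\operatorname{span}U}\|a-w\|_C^2 .$$

Thus $0\preceq C_U\preceq C$, and $C_Uu=0$ for $u\in U$.

### 2.2 The Basic Setup

Convex combinations are always taken in the space of matrices. If $m=\sum_i\lambda_im_i$, then the convex combination of the points $(m_i,C_i)$ with weights $\lambda_i$ is

$$\Big(m,\ \sum_i\lambda_iC_i+\sum_i\lambda_i(m_i-m)(m_i-m)^\top\Big). \tag{4}$$

In particular, let $s_-\le0\le s_+$. Then $(z,\,C+|s_-|s_+hh^\top)$ is a convex combination of $(z+s_-h,C)$ and $(z+s_+h,C)$.

If $p$ is integral with quadratic part $R$, then $2R$ is an integer matrix, because $2x^\top Ry=p(x+y)-p(x)-p(y)+p(0)$. An affine integral polynomial has integer coefficients.

Let $f(R,C)$ be the sum of the absolute values of the eigenvalues of $C^{1/2}RC^{1/2}$. By [20, Lemma 4.3], it equals $\max\{\langle R,P\rangle:-C\preceq P\preceq C\}$. Substituting $P=2D-C$ gives the following.

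**Lemma 2.1** ([20]). *For $C\succeq 0$, the set $\{\langle R,D\rangle:0\preceq D\preceq C\}$ is a closed interval of length $f(R,C)$.*

We call $\mathbb H\subset\mathbb K$ a *relaxation* if it is closed, convex, and contains $(x,0)$ for every $x\in\mathbb Z^n$.

**Lemma 2.2.** *If $\mathbb H$ is a relaxation, $(m,C)\in\mathbb H$, and $C'\succeq C$, then $(m,C')\in\mathbb H$.*

*Proof.* Let $v\in\mathbb Z^n$ and $N\in\mathbb Z$. The midpoint of $(Nv,0)$ and $(-Nv,0)$ is $(0,N^2vv^\top)$. Hence adding $vv^\top$ to the covariance is a recession direction of $\mathbb H$. The closed convex cone generated by the matrices $vv^\top$ is $\mathbb S^n_+$. □

We say that $(m,C)\in\mathbb K$ is *balanced* if

$$d(a^\top m)\le a^\top Ca\qquad\forall a\in\mathbb Z^n .$$

The inequalities (1) are equivalent to $a^\top Ca\ge d(a^\top m)(1-d(a^\top m))$ for all integer $a$. Therefore

$$(m,C)\in\mathbb E\quad\Longrightarrow\quad(m,2C)\text{ is balanced}. \tag{5}$$

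**Remark 2.1.** We use two reductions for balanced points.

i. Adding a small positive multiple of the identity to $C$ preserves balance. To prove that $(m,\alpha C)$ lies in a closed set for all balanced $(m,C)$, we may therefore assume $C\succ0$.

ii. Let $U\subset\mathbb Z^n$ be primitive. Say that a balanced point $(y,D)$ is *fixed on $U$* if $Du=0$ for all $u\in U$. Then $u^\top y\in\mathbb Z$ for all $u\in U$. After a unimodular change of variables and an integer translation, $U$ is generated by the last unit vectors, and $(y,D)$ is a lower-dimensional balanced point padded with zeros. Padding is linear on matrices and preserves balance. Statements about $(y,D)$ can thus be proved in the lower dimension, with each polynomial replaced by its restriction. If $x^\top Rx=0$ whenever $u^\top x=0$ for all $u\in U$, then a polynomial with quadratic part $R$ has an affine restriction. ◇

### 2.3 Results from the Geometry of Numbers

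The main external ingredient is the following theorem. Regev and Stephens-Davidowitz [18, Section 6] derived it from the slicing conjecture, which Klartag and Lehec [14] subsequently proved.

**Theorem 2.3** ([14, 18]). *There is an absolute constant $\kappa_0\ge1$ such that every stable lattice $\Lambda$ of rank $r$ satisfies $\mu(\Lambda)^2\le\kappa_0r$.*

Every lattice $\Lambda$ has a *canonical filtration* $\{0\}=\Lambda_0\subset\dots\subset\Lambda_q=\Lambda$ by primitive sublattices. Here $\Lambda_i/\Lambda_{i-1}$ is $d_i$ times a stable lattice of rank $r_i$, and $d_1<\dots<d_q$; see [18]. Squared covering radii are subadditive along such a chain. Hence

$$\mu(\Lambda)^2\le\kappa_0\sum_i r_id_i^2. \tag{6}$$

We also use three classical facts.

- Minkowski's theorem gives $\lambda_1(\Lambda)^2\le r(\det\Lambda)^{2/r}$ in rank $r$.
- Banaszczyk's transference theorem [3] gives $\lambda_1(\Lambda)\mu(\Lambda^*)\le r/2$.
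- By the flatness theorem [11], there is an absolute constant $\omega$ such that a convex body in $\mathbb R^r$ contains an integer point whenever its width in every nonzero integer direction is at least $\omega r^2$.

## 3 Sublattices Associated with a Disjunction

Throughout this section, $C\succ0$.

### 3.1 Disjunctions with a Quadratic Part

The next lemma and its corollary are versions of a determinant argument which is standard for tensor products of lattices [10, 13].

**Lemma 3.1.** *Let $\Lambda$ be a lattice of full rank, and let $T\ne0$ be a symmetric operator with $T\Lambda^*\subset\Lambda$. Let $W$ be the range of $T$ and $s_1,\dots,s_r$ its nonzero singular values. Then $L:=\Lambda\cap W$ spans $W$, $TL^*\subset L$, and $(\det L)^2\le s_1\cdots s_r$.*

*Proof.* The lattice $L$ contains $T\Lambda^*$, which spans $W$. Its dual is the projection of $\Lambda^*$ onto $W$. Since $T$ vanishes on $W^\perp$, we get $TL^*=T\Lambda^*\subset L$. Comparing determinants gives $s_1\cdots s_r/\det L\ge\det L$. □

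If $2R$ is a nonzero symmetric integer matrix, the lemma applies to

$$\Lambda=C^{1/2}\mathbb Z^n,\qquad T=2C^{1/2}RC^{1/2},\qquad\text{for which}\quad\textstyle\sum_js_j=2f(R,C). \tag{7}$$

**Corollary 3.2.** *If $2R$ is a nonzero symmetric integer matrix, then $2f(R,C)\ge\min_{a\in\mathbb Z^n\setminus\{0\}}a^\top Ca$.*

*Proof.* We have $\lambda_1(L)^2\le r(s_1\cdots s_r)^{1/r}\le\sum_js_j$. □

We need more than one short vector. We need a whole sublattice which accounts for the quadratic form and whose covering radius is small.

**Proposition 3.3.** *Let $\kappa:=2\kappa_0$, and let $2R$ be a nonzero symmetric integer matrix. There is a primitive sublattice $U\subset\mathbb Z^n$ such that*

*i. $x^\top Rx=0$ whenever $u^\top x=0$ for all $u\in U$;*

*ii. $\mu_C(U)^2\le\kappa f(R,C)$.*

*Proof.* Take $\Lambda$ and $T$ from (7), and take $W$, $L$, and $s_1\ge\dots\ge s_r$ from Lemma 3.1. On $W$, define

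$$G:=|T|^{1/2},\qquad J:=G^{-1}TG^{-1},\qquad L':=G^{-1}L .$$

The operator $J$ is symmetric and orthogonal, and $J(L')^*=G^{-1}TL^*\subset L'$.

Among the sublattices of $L'$ with minimum determinant, choose $U'$ of maximum rank. It is primitive. Put $V:=GU'$ and $U:=C^{-1/2}V$. Then $U$ is primitive in $\mathbb Z^n$ and $\mu_C(U)=\mu(V)$.

First we prove (i). Let $P$ be the orthogonal projection onto the complement of $\operatorname{span}U'$ in $W$. The dual of $L'/U'=PL'$ is $(L')^*\cap PW$. Hence $PJP$ maps this dual into $L'/U'$.

Suppose $PJP\ne0$. Its singular values are at most one, so Lemma 3.1 yields a nonzero sublattice of $L'/U'$ with determinant at most one. The preimage of this sublattice in $L'$ has determinant at most $\det U'$ and larger rank than $U'$. This is a contradiction, so $PJP=0$.

Now let $u^\top x=0$ for all $u\in U$, and let $\xi$ be the projection of $C^{-1/2}x$ onto $W$. Then $\xi$ is orthogonal to $V$, so $G\xi$ is orthogonal to $U'$. Consequently $2x^\top Rx=\xi^\top T\xi=(G\xi)^\top J(G\xi)=0$.

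Next we prove (ii). Let $(V_i)$ be the canonical filtration of $V$. List its numbers $d_i^2$, with multiplicities $r_i$, in nonincreasing order as $\theta_1\ge\theta_2\ge\cdots$. Fix $i$, and let $j$ be the rank of $V/V_i$.

By the choice of $U'$, we have $\det(U'/G^{-1}V_i)\le1$. The map from $U'/G^{-1}V_i$ onto $V/V_i$ is a restriction of $G$ followed by an orthogonal projection. It therefore expands $j$-dimensional volume by at most $\sqrt{s_1\cdots s_j}$. Hence

$$\theta_1\cdots\theta_j=\det(V/V_i)^2\le s_1\cdots s_j .$$

Between consecutive values of $j$ of this kind, the logarithm of the left-hand product is linear in $j$, and that of the right-hand product is concave. So the inequality between the two products holds for every $j\le\operatorname{rank}V$. Weak log-majorization implies weak majorization, and thus $\sum_j\theta_j\le\sum_js_j$. Now (6) and (7) give $\mu(V)^2\le2\kappa_0f(R,C)$. □

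### 3.2 Linear Disjunctions

For a linear polynomial we need a sublattice and also a direction in which the mean can move without destroying balance. The sampling step below is Maurey's empirical method.

**Proposition 3.4.** *Let $a\in\mathbb Z^n\setminus\{0\}$. There are $\tau>0$, $h\in\mathbb R^n$, and a primitive sublattice $U\ni a$ such that*

$$a^\top h=\tau,\qquad hh^\top\preceq\tau C,\qquad|e^\top h|\le e^\top Ce\ \ \forall e\in\mathbb Z^n,\qquad\mu_C(U)^2\le\tau/2 .$$

*Proof.* The set $\{w:\langle e,w\rangle_C\le\|e\|_C^2\ \forall e\in\mathbb Z^n\}$ is twice the Voronoi cell of $\mathbb Z^n$, so it is a symmetric polytope. Let $w$ be its point nearest to $a$ in $\|\cdot\|_C$. The optimality conditions give $a-w=\sum_{i\ge1}\lambda_ie_i$, a finite sum with $\lambda_i\ge0$, $e_i\in\mathbb Z^n$, and $\langle e_i,w\rangle_C=\|e_i\|_C^2$. Set $h:=Cw$ and

$$\tau:=\langle a,w\rangle_C=\|w\|_C^2+\sum_i\lambda_i\|e_i\|_C^2 .$$

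Then $\tau>0$ because $a\ne0$. The first three properties follow from these definitions and (3).

Let $N_i$ be independent Poisson variables with means $\lambda_i$, and put $e_0:=a-\sum_iN_ie_i$. Then $\mathrm E\|e_0\|_C^2=\tau$ and $\mathrm E\sum_iN_i\|e_i\|_C^2\le\tau$. So for some outcome,

$$\|e_0\|_C^2+\sum_{i:N_i>0}\|e_i\|_C^2\le2\tau .$$

Let $U$ consist of the integer points in the span of the vectors in this sum. It contains $a$. Nearest-plane rounding with a basis of the span chosen among these vectors bounds $\mu_C(U)^2$ by one quarter of the sum. □

### 3.3 Rounding along a Sublattice

A balanced point can be fixed on any sublattice of small covering radius. The mean moves only a little, and balance is almost preserved.

**Lemma 3.5.** *Let $(m,C)$ be balanced and $0<\delta\le1$. Let $U\neq\{0\}$ be primitive with $\mu:=\mu_C(U)\le\delta/20$. Then there is a vector $y$ such that $(y,(1+\delta)C_U)$ is balanced and*

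$$(m-y)(m-y)^\top\preceq\frac{1600\mu^2}{\delta}\,C .$$

*Proof.* All lengths, inner products, and projections refer to $\langle\cdot,\cdot\rangle_C$.

*Step 1: making the mean integer on $U$.* On $\operatorname{span}U$, define the continuous function

$$F(w):=\sum_{u\in U}\max\{0,\,2\mu-\|w-u\|\}\ e^{2\pi i\,u^\top m}.$$

Fix $w$, and choose $u_0\in U$ within distance $\mu$ of it. If $\|w'-w\|\le\mu$, then $F(w')$ has at least one nonzero term. Every such term has $\|u-u_0\|\le4\mu$, and so $d((u-u_0)^\top m)\le16\mu^2<1/4$. Hence $F(w')$ is nonzero and lies in the sector of half-angle $2\pi\cdot16\mu^2$ around $e^{2\pi i\,u_0^\top m}$.

It follows that $F=|F|e^{2\pi ig}$ for a continuous real function $g$, and that $g$ varies by at most $32\mu^2$ on each ball of radius $\mu$.

For $u\in U$, we have $F(w+u)=e^{2\pi i\,u^\top m}F(w)$. So $g(w+u)-g(w)$ is congruent to $u^\top m$ modulo one. By continuity it does not depend on $w$. It is therefore additive in $u$, and equals $\langle u,w_0\rangle$ for some $w_0\in\operatorname{span}U$.

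Applying the bound on the variation of $g$ along large multiples of $u$ gives $|\langle u,w_0\rangle|\le32\mu\|u\|$. The directions of the vectors in $U$ are dense among the directions in its span, so $\|w_0\|\le32\mu$. The vector $y_0:=m-Cw_0$ satisfies $u^\top y_0\in\mathbb Z$ for all $u\in U$.

*Step 2: restoring balance.* For $a\in\mathbb Z^n$, let $\bar a$ be its image in $\Lambda:=\mathbb Z^n/U$, so that $\|\bar a\|^2=a^\top C_Ua$. The residue of $a^\top y_0$ in $(-1/2,1/2]$ depends only on $\bar a$. Call it $\theta(\bar a)$. We may choose the representative $a$ so that $\|a-\bar a\|\le\mu$. Then

$$|\theta(\bar a)|\le d(a^\top m)+|\langle a-\bar a,w_0\rangle|\le\|\bar a\|^2+33\mu^2 . \tag{8}$$

Choose $b\in\Lambda$ to maximize $\theta(b)-(1+\delta)\|b\|^2$. The maximum is nonnegative. By (8), we get $\|b\|^2\le33\mu^2/\delta$ and $0\le\theta(b)\le66\mu^2/\delta$.

Let $e\in\Lambda$ satisfy $(1+\delta)\|e\|^2<1/2$. Then

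$$|\theta(e)|+\theta(b)<\frac1{2(1+\delta)}+\frac{99\mu^2}{\delta}\le\frac12-\frac\delta4+\frac{99\delta}{400}<\frac12 .$$

Thus $\theta(b\pm e)=\theta(b)\pm\theta(e)$. Comparing $b$ with $b+e$ and $b-e$ gives

$$|\theta(e)-2(1+\delta)\langle b,e\rangle|\le(1+\delta)\|e\|^2 .$$

Set $y:=y_0-2(1+\delta)Cb$. The last inequality shows that $d(a^\top y)\le(1+\delta)\|\bar a\|^2$ whenever the right-hand side is below $1/2$. Otherwise this bound is trivial. So $(y,(1+\delta)C_U)$ is balanced.

Finally, $m-y=Cw$ with $w=w_0+2(1+\delta)b$. The two summands are orthogonal, so $\|w\|^2\le1024\mu^2+528\mu^2/\delta\le1600\mu^2/\delta$. Now apply (3). □

The next result writes the mean as a combination of two points. One is fixed on $U$. The other lies in the opposite direction and receives a small weight, so it can be given a large covariance.

**Proposition 3.6.** *Let $\mathbb H$ be a relaxation, $(m,C)$ a balanced point, and $0<\delta\le1$. Let $U\ne\{0\}$ be primitive with $\mu_C(U)^2\le\epsilon$. Suppose that $\alpha,\eta\ge0$ satisfy the following.*

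*i. $(y,\alpha D)\in\mathbb H$ for every balanced $(y,D)$ which is fixed on $U$.*

*ii. $(z,\eta NC)\in\mathbb H$ whenever $N\ge\delta^2/(800\epsilon)$ is an integer and $(z,3NC)$ is balanced.*

*Then $(m,[(1+\delta)\alpha+\eta+4]\,C)\in\mathbb H$.*

*Proof.* Let $N:=\max\{1,\lfloor\delta^2/(400\epsilon)\rfloor\}$, so that $N\ge\delta^2/(800\epsilon)$. If $N=1$, apply (ii) with $z=m$ and then Lemma 2.2.

Otherwise $N\epsilon\le\delta^2/400$, and Lemma 3.5 provides a vector $y$. Put $z:=Nm-(N-1)y$. Since $N$ is an integer, every $a\in\mathbb Z^n$ satisfies

$$d(a^\top z)\le N\,d(a^\top m)+(N-1)\,d(a^\top y)\le3N\,a^\top Ca .$$

Hence $\mathbb H$ contains both $(y,(1+\delta)\alpha C_U)$ and $(z,\eta NC)$. Combine them with weights $1-1/N$ and $1/N$. By (4), the result has mean $m$ and covariance at most

$$(1+\delta)\alpha C+\eta C+(N-1)(m-y)(m-y)^\top .$$

The last term is at most $(1600N\epsilon/\delta)C\preceq4C$. Lemma 2.2 completes the proof. □

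## 4 The Strength of Elementary Disjunctions

### 4.1 Split Closures

To treat several rounds of cuts, we must decompose a balanced point into points which are again balanced. For $\beta\ge1$ and an integral polynomial $p$, define

$$\mathbb B_\beta:=\{(m,\beta C):(m,C)\text{ is balanced}\},\qquad\mathbb H_\beta(p):=\overline{\operatorname{conv}}\{X\in\mathbb B_\beta:p(X)\in\mathbb Z\}.$$

The set $\mathbb B_\beta$ is preserved when the covariance increases. It contains the integer points, so $\mathbb H_\beta(p)$ is a relaxation.

**Proposition 4.1.** *Let $\beta\ge1$, let $p$ be integral, and put $\gamma_0:=1025+800\kappa$.*

*i. If $p$ is affine, then $\mathbb B_{509\beta}\subset\mathbb H_\beta(p)$.*

*ii. In general, $\mathbb B_{\gamma_0\beta}\subset\mathbb H_\beta(p)$.*

*Proof.* Let $(m,C)$ be balanced with $C\succ0$. In both parts we apply Proposition 3.6 with $\delta=1$ and $\mathbb H=\mathbb H_\beta(p)$.

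First we prove (i). Let $p=a^\top x+b$. The claim is trivial for $a=0$. Otherwise take $\tau,h,U$ from Proposition 3.4 and let $\epsilon=\tau/2$. Since $a\in U$, the polynomial $p$ is integer at every point fixed on $U$. So the first hypothesis of Proposition 3.6 holds with $\alpha=\beta$.

Let $N\ge1/(400\tau)$, and let $(z,3NC)$ be balanced. Choose $s_-\le0\le s_+$ such that $s_+-s_-=1/\tau$ and $p(z+s_\pm h)\in\mathbb Z$. Since $|s_\pm|\le400N$ and $|e^\top h|\le e^\top Ce$ for integer $e$, both points $(z+s_\pm h,403NC)$ are balanced. Hence $(z+s_\pm h,403\beta NC)\in\mathbb H$. Moreover,

$$|s_-|s_+hh^\top\preceq\frac{C}{4\tau}\preceq100NC .$$

By (4) and Lemma 2.2, the second hypothesis holds with $\eta=503\beta$. The resulting factor is $2\beta+503\beta+4\le509\beta$.

Now we prove (ii). By (i), we may assume that the quadratic part $R$ is nonzero. Put $f:=f(R,C)>0$. Take $U$ from Proposition 3.3, which is nonzero because $R\neq0$, and let $\epsilon=\kappa f$. By Remark 2.1(ii) and part (i), the first hypothesis holds with $\alpha=509\beta$.

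Let $N\ge1/(800\kappa f)$, and let $(z,3NC)$ be balanced. By Lemma 2.1, there is a matrix $D$ with $0\preceq D\preceq C/f\preceq800\kappa NC$ such that $p(z,3\beta NC+D)\in\mathbb Z$. This point lies in $\mathbb B_\beta$, and hence in $\mathbb H$. So the second hypothesis holds with $\eta=3\beta+800\kappa$. The resulting factor is $1021\beta+800\kappa+4\le\gamma_0\beta$. □

**Theorem 4.2.** *There is an absolute constant $\gamma$ such that, for all $n,k\ge1$,*

$$\{(m,\gamma^kC):(m,C)\in\mathbb E\}\ \subset\ \mathbb K^{(k)}\ \subset\ \mathbb E .$$

*Proof.* Each inequality in (1) holds on both sides of its disjunction. This gives the second inclusion.

We have $\mathbb B_1\subset\mathbb K^{(0)}$. If $\mathbb B_\beta\subset\mathbb K^{(k-1)}$, then $\bigcap_p\mathbb H_\beta(p)\subset\mathbb K^{(k)}$, and Proposition 4.1 gives $\mathbb B_{\gamma_0\beta}\subset\mathbb K^{(k)}$. By induction, $\mathbb B_{\gamma_0^k}\subset\mathbb K^{(k)}$. In view of (5), we may take $\gamma=2\gamma_0$. □

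### 4.2 Disjunctions on Several Polynomials

For integral polynomials $p_1,\dots,p_t$, let

$$\mathbb H(p_1,\dots,p_t):=\overline{\operatorname{conv}}\{X\in\mathbb K:p_1(X),\dots,p_t(X)\in\mathbb Z\}.$$

This relaxation satisfies every cut which can be deduced on $\mathbb K$ from the integrality of these polynomials. Such cuts include $t$-branch split cuts and cuts from lattice-free convex sets in $\mathbb R^t$.

**Theorem 4.3.** *There is an absolute constant $\gamma'$ such that, for all $n,t\ge1$ and all integral $p_1,\dots,p_t$,*

$$(m,C)\in\mathbb E\quad\Longrightarrow\quad(m,\gamma't^5C)\in\mathbb H(p_1,\dots,p_t).$$

*Proof.* Fix $t$, and write $\mathbb H$ for the relaxation in the statement. Let $\mathcal P$ be the additive group generated by the polynomials. Define its *order* as its rank modulo constant polynomials plus its rank modulo affine polynomials. The order is at most $2t$. Put

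$$\delta:=1/t,\qquad\eta:=800\kappa(1+\omega)t^4,\qquad\alpha_0:=0,\qquad\alpha_s:=(1+\delta)\alpha_{s-1}+\eta+4 .$$

We show by induction on $s$, in all dimensions at once, that $(m,\alpha_sC)\in\mathbb H$ whenever $(m,C)$ is balanced and the order is at most $s$. Since $\alpha_{2t}\le2te^2(\eta+4)$, this and (5) prove the theorem.

If the order is zero, then $\mathbb H=\mathbb K$. Otherwise assume $C\succ0$. Let $\Lambda\subset\mathbb Z^n$ be the lattice of linear parts of the affine members of $\mathcal P$. Let $\nu>0$ be the smallest of the numbers

- $f(R,C)$, where $R\ne0$ is the quadratic part of a member of $\mathcal P$, and
- $a^\top Ca$, where $a\in\Lambda\setminus\{0\}$.

The minimum exists because both groups are discrete and $f(\cdot,C)$ is a norm. If a matrix $R$ attains it, take $U$ from Proposition 3.3. If a vector $a$ attains it, take $U=\mathbb Z^n\cap\mathbb Ra$. In both cases $\mu_C(U)^2\le\epsilon:=\kappa\nu$.

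The restriction in Remark 2.1(ii) increases neither of the two ranks. It also makes a non-affine member of $\mathcal P$ affine, or a nonconstant member constant. So it lowers the order. By induction, the first hypothesis of Proposition 3.6 holds with $\alpha=\alpha_{s-1}$.

For the second hypothesis, we show that every $z\in\mathbb R^n$ satisfies

$$\big(z,\ (1+\omega)t^2C/\nu\big)\in\mathbb H. \tag{9}$$

This suffices, because $N\ge\delta^2/(800\epsilon)$ implies $(1+\omega)t^2/\nu\le\eta N$.

We first treat the affine members. The vectors $w\in\operatorname{span}\Lambda$ with $a^\top(z+Cw)\in\mathbb Z$ for all $a\in\Lambda$ form a coset of the dual of $\Lambda$ with respect to $\langle\cdot,\cdot\rangle_C$. By transference, its covering radius is at most $\rho:=t/(2\sqrt\nu)$.

For each unit vector $v\in\operatorname{span}\Lambda$, the coset has a point within $\rho$ of $\rho v$. That point has norm at most $2\rho$ and nonnegative inner product with $v$. By separation, the origin is a convex combination of coset points $w_i$ of norm at most $2\rho$. Thus $z$ is a convex combination of points $z_i:=z+Cw_i$ at which all affine members of $\mathcal P$ are integer. By (3), we have $(z_i-z)(z_i-z)^\top\preceq t^2C/\nu$. If $\Lambda=\{0\}$, we simply use $z$.

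Next choose $q_1,\dots,q_r\in\mathcal P$ whose quadratic parts form a basis of the group of quadratic parts. Together with the affine members, they generate $\mathcal P$. If $r\ge1$, Lemma 2.1 shows that the convex body

$$\{(q_1(z_i,D),\dots,q_r(z_i,D)):\ 0\preceq D\preceq\omega t^2C/\nu\}$$

has width at least $\omega t^2\ge\omega r^2$ in every nonzero integer direction. So it contains an integer point, attained at some $D_i$. If $r=0$, take $D_i=0$. All members of $\mathcal P$ are integer at $(z_i,D_i)$. Now (4) and Lemma 2.2 give (9). □

**Remark 4.1.** Theorems 4.2 and 4.3 remain valid when continuous variables are present and the disjunctions involve only the integer variables. Let $(\bar m,\bar C)$ have integer block $(m,C)$, and let $g$ be the scaling factor. By the Schur complement, $\bar C=GCG^\top+D$, where the integer block of $G$ is the identity and $D\succeq0$ is supported on the continuous block. The map

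$$(m',C')\mapsto(\bar m+G(m'-m),\ GC'G^\top+gD)$$

is affine on matrices. It preserves positive semidefiniteness and the values of polynomials in the integer variables. Hence it maps each closure into its mixed-integer counterpart, and it sends $(m,gC)$ to $(\bar m,g\bar C)$. ◇

### 4.3 Bounds for Convex Quadratic Objectives

Let $q$ be a quadratic function with quadratic part $Q\succeq0$, and let $\mathbb P\subset\mathbb R^n$. For a relaxation $\mathbb H$, put

$$z(\mathbb H):=\inf\{q(m,C):(m,C)\in\mathbb H,\ m\in\mathbb P\}.$$

Then $z(\mathbb K)=\inf_{\mathbb P}q$ is the continuous bound.

**Corollary 4.4.** *Suppose $z(\mathbb K)$ and $z(\mathbb E)$ are finite. Then, for $k\ge1$,*

$$z(\mathbb E)-z(\mathbb K)\ \le\ z(\mathbb K^{(k)})-z(\mathbb K)\ \le\ \gamma^k\,[z(\mathbb E)-z(\mathbb K)].$$

*The upper bound holds with factor $\gamma't^5$ when $\mathbb K^{(k)}$ is replaced by the intersection of all the sets $\mathbb H(p_1,\dots,p_t)$.*

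*Proof.* For $m\in\mathbb P$ and $g\ge1$, we have $q(m,gC)-z(\mathbb K)\le g\,[q(m,C)-z(\mathbb K)]$, because $q(m)\ge z(\mathbb K)$. Apply Theorems 4.2 and 4.3. □

We end with the unconstrained problem, where $\mathbb P=\mathbb R^n$ and $q(x)=(x-c)^\top Q(x-c)$ with $Q\succ0$. Here $z(\mathbb K)=0$. Let $z^*:=\min_{\mathbb Z^n}q$. Part (i) below expresses the lattice certificate of Aharonov and Regev [1] in terms of split inequalities. Parts (ii) and (iii) concern arbitrary split disjunctions.

**Theorem 4.5.** *Consider the unconstrained problem.*

*i. Every instance satisfies $z^*\le2\pi n\,z(\mathbb E)$.*

*ii. Fix any $Q\succ0$, and let $c$ be uniform in $[0,1]^n$. With probability at least $1/5$, we have $z(\mathbb K^{(k)})\le48k\,z(\mathbb E)$ for all $k\ge1$.*

*iii. There is an absolute constant $c_0>0$ such that, for each $n$, some instance with $z^*>0$ satisfies $z^*\ge c_0(n/k)\,z(\mathbb K^{(k)})$ for all $k\ge1$.*

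*In particular, for each fixed $k\ge 1$, the worst-case ratio $z^*/z(\mathbb K^{(k)})$ is $\Theta(n)$.*

*Proof.* For $(m,C)\in\mathbb E$, put $M:=(m-c)(m-c)^\top+C$, so that $q(m,C)=\langle Q,M\rangle$. Let $a\in\mathbb Z^n$, and write $a^\top m=j+s$ with $j\in\mathbb Z$ and $0\le s<1$. By (1),

$$a^\top Ma\ge(1-s)(j-a^\top c)^2+s(j+1-a^\top c)^2\ge d(a^\top c)^2. \tag{10}$$

For (i), assume $z^*>0$ and scale $Q$ so that $z^*=n$. Draw $a\in\mathbb Z^n$ with probability proportional to $\exp(-\pi a^\top Q^{-1}a)$. Poisson summation and Banaszczyk's bounds [3, Lemmas 1.3 and 1.5] give

$$\mathrm E[aa^\top]\preceq\frac{Q}{2\pi},\qquad\mathrm E\cos(2\pi a^\top c)=\frac{\sum_{x\in\mathbb Z^n}e^{-\pi q(x)}}{\sum_{x\in\mathbb Z^n}e^{-\pi x^\top Qx}}\le\frac12 .$$

Since $1-\cos(2\pi s)\le2\pi^2d(s)^2$, inequality (10) yields $\langle Q,M\rangle\ge2\pi\,\mathrm E\,d(a^\top c)^2\ge1/(2\pi)$. This proves (i).

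For the remaining parts, define

$$\sigma:=\inf\{\langle Q,C\rangle:\ C\succ0,\ a^\top Ca\ge1\ \ \forall a\in\mathbb Z^n\setminus\{0\}\}.$$

Let $C$ be feasible in this problem. We claim that $(m,2kC)\in\mathbb K^{(k)}$ for all $m$. This is clear for $k=0$. Assume it for $k-1$, and let $p$ be a nonconstant integral polynomial.

- If its quadratic part is nonzero, Corollary 3.2 and Lemma 2.1 give $0\preceq D\preceq2C$ with $p(m,2(k-1)C+D)\in\mathbb Z$.
- If $p=a^\top x+b$, move $m$ in both directions along $h=Ca/\|a\|_C^2$ to the adjacent integer values of $p$. By (3) and (4), combining the two points adds at most $C/4$ to the covariance.

In both cases Lemma 2.2 completes the induction. Taking $m=c$ gives

$$z(\mathbb K^{(k)})\le2k\sigma. \tag{11}$$

For (ii), note that $(c,C/4)\in\mathbb E$, so $z(\mathbb E)\le\sigma/4$. For each $c$, choose a nearly optimal point of $\mathbb E$. The choice can be piecewise constant, because $z(\mathbb E)$ is continuous in $c$. Averaging (10) over $c$ gives $a^\top\mathrm E[M]\,a\ge1/12$ for all nonzero integer $a$. Hence $\mathrm E\,z(\mathbb E)\ge\sigma/12$. These two bounds imply that $z(\mathbb E)\ge\sigma/24$ with probability at least $1/5$. Now use (11).

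For (iii), the Minkowski–Hlawka theorem gives a matrix $Q$ with $\det Q=1$ and $a^\top Q^{-1}a\ge c_1n$ for all nonzero integer $a$. Taking $C=Q^{-1}/(c_1n)$ shows that $\sigma\le1/c_1$. An ellipsoid whose integer translates cover $\mathbb R^n$ has volume at least one, so some $c$ has $z^*\ge c_2n$. Here $c_1,c_2>0$ are absolute constants. The claim follows from (11). □

**Remark 4.2.** Taking $t=n$ and $p_j=x_j$ gives $z(\mathbb H(p_1,\dots,p_t))=z^*$. By Theorem 4.5(iii), the factor in Theorem 4.3 must therefore grow at least linearly in $t$. ◇

## 5 Conclusion

On the cross-section $X_{00}=1$, split disjunctions of arbitrary matrix rank improve on elementary ones by at most an absolute constant factor in the covariance. The same holds for any fixed number of rounds, and for disjunctions on any fixed number of polynomials. The reason is that the nuclear norm which governs a disjunctive inequality also bounds the covering radius of a sublattice on which the disjunction becomes linear.

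Several questions remain open. We do not know whether $\gamma^k$ can be replaced by a polynomial in $k$ on every instance; Theorem 4.5(ii) gives a linear bound for a constant fraction of the linear terms. The best factor in Theorem 4.3 lies between order $t$ and order $t^5$. Finally, our argument increases the covariance while keeping the mean fixed. This is impossible on the elliptope, so a comparable theorem for maximum cut would need a different measure of approximation.
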